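\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Lat}{\mathbb{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Kendall's Tau in Sparse Linear Isotonic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many rank-based methods for high-dimensional regression first compress the data to the matrix of Kendall's tau coefficients. One of them is the Kendall's tau Dantzig selector (KDS) for sparse linear isotonic models, whose known error bound $s\sqrt{\log p/n}$ exceeds the usual sparse rate by a factor $\sqrt s$. In this paper, we ask how much information the compression destroys. For Gaussian designs with spectrum in $[\lambda,\Lambda]$ and $p\ge s^2$ large, we show that the best large-sample error attainable by \emph{any} function of the tau matrix has order $\sqrt{\min(\Lambda,s)\,s\log p/(\lambda^3n)}$, and that KDS attains it. The extra $\sqrt s$ is therefore lost in the tau matrix itself, although the ranks do not lose it. The proof rests on a local limit theorem for the tau matrix. For $p\gg n$, we also show that the known guarantees for KDS, including the $s^2\log p$ sample size for its restricted eigenvalue condition, are sharp.
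\end{abstract}

\section{Introduction}
Rank correlations are a standard way to fit linear models to variables that are observed through unknown monotone distortions. In the \emph{sparse linear isotonic model} (SLIM) of Chen and Banerjee \cite{cb}, the response satisfies
\[
\E[y\mid x]=\sum_{j=1}^p\theta_jf_j(x_j),
\]
where the $f_j$ are increasing and $\theta$ is $s$-sparse. Let $\Sigma$ be the correlation matrix of the hidden predictors $f_j(x_j)$, and let $y$ have unit variance. From $n$ samples one computes the Kendall's tau matrix $\hat T$ of $(x,y)$ and its entrywise transform $\hat\Gamma=\sin(\frac\pi2\hat T)$. Write $\hat\Sigma$ for the predictor block of $\hat\Gamma$ and $\hat\beta$ for its predictor--response column. The \emph{Kendall's tau Dantzig selector} (KDS) is
\begin{equation}\label{eq:kds}
\check\theta\in\argmin_{\vartheta\in\R^p}\ \|\vartheta\|_1\quad\text{s.t.}\quad\|\hat\Sigma\vartheta-\hat\beta\|_\infty\le\gamma .
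\end{equation}
Suppose the hidden predictors and $y$ are jointly elliptical and $\Sigma\succeq\lambda I$. Lemma 3 and Theorem 2 of \cite{cb} show that, once $n\ge(24\pi/\lambda)^2s^2\log p$, with high probability $\hat\Sigma$ satisfies a restricted eigenvalue (RE) condition and, for a suitable $\gamma$,
\begin{equation}\label{eq:cb}
\|\check\theta-\theta\|_2\le40\pi\sqrt{\frac{s^2\log p}{\lambda^3n}} .
\end{equation}

The factor $s^2$ comes from bounding every entry of $\hat\Gamma$ by the worst case, so it looks like an artifact of the proof. After all, each entry of $\hat\Gamma$ is a good estimate: at independence its asymptotic variance is only $\pi^2/9$ times that of the Pearson correlation. But accurate entries need not make an informative matrix. This leads to our question: \emph{how well can $\theta$ be estimated by someone who is given $\hat T$ exactly, and nothing else?}

We answer it up to universal constants, in three parts. First, for Gaussian hidden variables with $\lambda I\preceq\Sigma\preceq\Lambda I$, a suitably tuned KDS has error at most of order
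\begin{equation}\label{eq:rate}
\sqrt{\frac{\min(\Lambda,s)\,s\log p}{\lambda^3n}}
\end{equation}
(Theorem \ref{thm:upper}). Second, and mainly, as $n\to\infty$ no function of $\hat T$ does better, up to replacing $\log p$ by $\log(p/s)$ (Theorem \ref{thm:main}). Taking $\Lambda=\infty$, the bound \eqref{eq:cb} is optimal for this summary in all of $s,p,\lambda$ and $n$. Third, in finite samples with $p\gg n$ allowed, no tuning rescues KDS, and the RE condition can fail until $n$ is of order $s^2\log p/\lambda^2$ (Theorem \ref{thm:finite}).

Throughout the paper, $s\ge6$, $p\ge s$, $0<\lambda\le1/4$ and $2\le\Lambda\le\infty$. We write $\Lambda_s=\min(\Lambda,s)$, $\eps=\sqrt{\log p/n}$ and $u=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Note that $|u|\le1$ and $0<u'\le1$. The vector $\one_A$ is the indicator of a set $A$, and $\|\cdot\|_{\max}$ is the entrywise maximum norm. The letters $c,C$ denote positive constants that may change between occurrences and are universal unless stated otherwise. Section \ref{sec:rel} reviews related work, and Section \ref{sec:over} describes the hard models. Section \ref{sec:theory} contains the theorems and proofs. Section \ref{sec:num} evaluates the loss numerically, and Section \ref{sec:conc} concludes.

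\section{Related Work}\label{sec:rel}
The estimate $\hat\Gamma$ entered high-dimensional statistics through graphical models \cite{liu,xz}. Its error in restricted spectral norm was bounded in \cite{hl} under a sign sub-Gaussian condition, in \cite{mz} for Gaussian copulas, and in \cite{bk} for transelliptical distributions. Theorem 1 of \cite{cb} uses the first of these to obtain the RE condition from $O(s\log p)$ samples, and \cite{cz} states the rate $\sqrt{s\log p/n}$ for a Kendall's tau Lasso. The constants in these results depend on a largest eigenvalue or a condition number. We show that, for the RE condition and for regression, such dependence cannot be removed.

The closest recent result concerns a different rank statistic, the normal-score correlation matrix, whose entries are efficient in Gaussian copula models \cite{kw}. Zhao \cite[Corollary 4.1]{zhao} proves that, in such models with $\Sigma\succeq\lambda I$ and $n\ge A(\lambda)s\log p$, the normal-score Lasso has error at most $C\lambda^{-1}\sqrt{s\log p/n}$ with probability $1-C/p$. We know of no earlier lower bound that separates all functions of $\hat T$ from this rate.

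Such a bound needs more than a central limit theorem. The matrix $\hat T$ is discrete, and an arbitrary estimator could exploit its low-order digits. We therefore prove a local limit theorem. For two independent variables this is the classical local limit theorem for inversions of a random permutation (see \cite{marg}), but we need any number of dependent variables. Our treatment of intermediate frequencies follows the method of \cite{bgz} for U-statistics. At high frequencies we use Cauchy--Schwarz decoupling, which appears in \cite{ctv} and was applied to local limits of clique counts in \cite{berk}.

\section{Overview of the Hard Models}\label{sec:over}
Since $\hat T$ is unchanged by increasing transformations, we take every $f_j$ to be the identity. Let $d=p+1$, and let $z_1,\dots,z_n$ be independent copies of $z=(x,y)\sim\cN(0,\Gamma)$, where
\[
\Gamma=\begin{pmatrix}\Sigma&\beta\\ \beta^T&1\end{pmatrix}\ \text{is a correlation matrix and}\ \beta=\Sigma\theta .
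\]
The entries of $\hat T$ are
\[
\hat\tau_{jk}=\binom n2^{-1}\sum_{i<i'}\sign(z_{ij}-z_{i'j})\sign(z_{ik}-z_{i'k}),
\]
with means $\tau_{jk}=\frac2\pi\arcsin\Gamma_{jk}$.

\begin{defn}
The class $\cG(s,\lambda,\Lambda)$ consists of the models above with $\|\theta\|_0\le s$, $\lambda I\preceq\Sigma\preceq\Lambda I$ and $\theta^T\Sigma\theta\le3/4$. An estimator is \emph{tau-based} if it depends on the data only through $\hat T$. It may be randomized and may use $n,s,\lambda,\Lambda$.
\end{defn}

All these models satisfy assumptions (A1)--(A3) of \cite{cb}. The lower bounds use the following ones.

\begin{defn}[Triangle model]
Let $0<\mu\le1/2$. A \emph{triangle of order $m$} is a group of $3m$ predictors
\[
x_{a,l}=\sqrt{1-\mu}\,w_a+\sqrt\mu\,e_{a,l},\qquad a=1,2,3,\quad l=1,\dots,m .
\]
Here $(w_1,w_2,w_3)$ is centered Gaussian with unit variances and $w_1+w_2+w_3=0$, and the $e_{a,l}$ are standard normals independent of each other and of $w$. In the model $\cM(m,\mu)$, the predictors form independent groups: one triangle $S$ of order $m$, as many \emph{null} triangles of order one as fit, and at most two leftover standard normals. The coefficient vector is
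\[
\theta=\frac{L}{3m}\one_S,\qquad L=\|\theta\|_1=\sqrt{\frac{3m}{2\mu}} .
\]
\end{defn}

The construction is designed to inflate the score $\xi=\hat\Sigma\theta-\hat\beta$. For $j\notin S$, we will see that $\xi_j$ is, to first order, the sample mean of $\pi u(x_j)\Psi$, where
\[
\Psi=\sum_{k\in S}\theta_ku(x_k)-u(y).
\]
If $u$ were linear, the factors $w_a$ would cancel and $\Psi$ would be a multiple of the regression noise. They do not cancel after the nonlinear map $u$, and the standard deviation of $\Psi$ is of order $\|\theta\|_1$. The same failure of cancellation inside the null triangles sends this noise along the eigenvectors of $\Sigma$ with the smallest eigenvalue.

\section{Theoretical Analysis}\label{sec:theory}
We first prove the upper bound, then the matching lower bound for all tau-based estimators, and finally the finite-sample lower bounds for KDS.

\subsection{Upper Bound for KDS}
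Let $z'$ be an independent copy of $z$. For $j\ne k$ put $\sigma_{jk}=(1-\Gamma_{jk}^2)^{1/2}$ and
\[
g_{jk}(z)=\E[\sign(z_j-z_j')\sign(z_k-z_k')\mid z]-\tau_{jk},\qquad\psi_{jk}=\pi\sigma_{jk}g_{jk},
\]
and put $\psi_{jj}=0$. Conditioning on $z_j'$ gives
\begin{equation}\label{eq:deriv}
\partial_jg_{jk}(z)=u'(z_j)\,u\Big(\frac{z_k-\Gamma_{jk}z_j}{\sigma_{jk}}\Big).
\end{equation}
If $\Gamma_{jk}=0$, then $\psi_{jk}=\pi u(z_j)u(z_k)$. The following expansion is standard.

\begin{lemm}\label{lem:lin}
There is a universal $C_1\ge1$ such that, with probability at least $1-1/p$,
\[
\|\hat\Gamma-\Gamma\|_{\max}\le C_1\eps,\qquad\Big\|\hat\Gamma-\Gamma-\frac1n\sum_{i=1}^n\psi(z_i)\Big\|_{\max}\le C_1\eps^2 .
\]
\end{lemm}
\begin{proof}
Hoeffding's inequality for U-statistics gives
\begin{equation}\label{eq:hoeff}
\P(|\hat\tau_{jk}-\tau_{jk}|\ge a)\le2e^{-na^2/6}.
\end{equation}
Moreover, $\hat\tau_{jk}-\tau_{jk}=\frac2n\sum_ig_{jk}(z_i)+U_{jk}$, where $U_{jk}$ is a degenerate U-statistic of order two whose kernel is bounded by a universal constant. Such statistics satisfy $\P(n|U_{jk}|\ge a)\le Ce^{-ca}$ \cite[Proposition 2.3]{ag}. Take a union bound over $j,k$ and expand the sine to first order.
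\end{proof}

Let $v=(\theta,-1)\in\R^d$ and $\zeta_j=\sum_kv_k\psi_{jk}$ for $j\le p$. Since $\xi_j=\sum_k(\hat\Gamma-\Gamma)_{jk}v_k$, the leading term of $\xi$ is the sample mean of $\zeta$. As in \cite{mz}, we control it through the smoothness of $g$.

\begin{theo}\label{thm:upper}
There are universal constants $C,C'$ such that the following holds on $\cG(s,\lambda,\Lambda)$. If $n\ge Cs^2\log p/\lambda^2$ and $\gamma=C\eps\sqrt{\Lambda_s/\lambda}$, then with probability at least $1-2/p$,
\[
\|\check\theta-\theta\|_2\le C'\sqrt{\frac{\Lambda_s\,s\log p}{\lambda^3n}} .
\]
\end{theo}
\begin{proof}
We have $\|v\|_2^2\le1+3/(4\lambda)\le1/\lambda$, so $|\zeta_j|\le2\pi\|v\|_1\le2\pi\sqrt{2s/\lambda}$. By \eqref{eq:deriv}, $|\partial_k\zeta_j|\le\pi|v_k|$ for $k\ne j$, and $|\partial_j\zeta_j|\le\pi|F|$, where
\[
F=\sum_{k\ne j}v_k\sigma_{jk}\,u(r_k/\sigma_{jk}),\qquad r_k=z_k-\Gamma_{jk}z_j .
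\]
The variable $F$ is a centered $\|v\|_2$-Lipschitz function of the Gaussian vector $r$, and $\|\Cov(r)\|_2\le\|\Gamma\|_2$. The Gaussian Poincar\'e inequality gives $\E F^2\le\|\Gamma\|_2\|v\|_2^2$. A second application gives
\[
\Var\zeta_j\le\E[\nabla\zeta_j^T\Gamma\nabla\zeta_j]\le2\E(\partial_j\zeta_j)^2+2\|\Gamma\|_2\sum_{k\ne j}\E(\partial_k\zeta_j)^2\le4\pi^2\|\Gamma\|_2\|v\|_2^2 .
\]
Since $\|\Gamma\|_2\le\Lambda+1$, this and the bound on $|\zeta_j|$ show that $\Var\zeta_j\le8\pi^2\Lambda_s/\lambda$. By Bernstein's inequality and Lemma \ref{lem:lin}, with probability at least $1-2/p$ the norm $\|\xi\|_\infty$ is at most a universal multiple of $\eps\sqrt{\Lambda_s/\lambda}+\eps^2\sqrt{s/\lambda}$. As $\sqrt s\,\eps\le1$, the vector $\theta$ is feasible in \eqref{eq:kds} when $C$ is large.

We finish as in \cite{cb}. The error $h=\check\theta-\theta$ satisfies $\|h\|_1\le2\sqrt s\|h\|_2$, so
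\[
\tfrac\lambda2\|h\|_2^2\le(\lambda-4C_1s\eps)\|h\|_2^2\le h^T\hat\Sigma h\le2\gamma\|h\|_1\le4\gamma\sqrt s\,\|h\|_2 .\qedhere
\]
\end{proof}

\subsection{Lower Bound for All Tau-Based Estimators}
Our main result is the converse of Theorem \ref{thm:upper}.

\begin{theo}\label{thm:main}
There are universal constants $c,C$ such that, for all $s,\lambda,\Lambda$ and $p\ge Cs$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta\ \text{\rm tau-based}}\ \sup_{\cG(s,\lambda,\Lambda)}\P\left(\|\hat\theta-\theta\|_2\ge c\sqrt{\frac{\Lambda_s\,s\log(p/s)}{\lambda^3n}}\right)\ge\frac12 .
\]
\end{theo}

\noindent\textbf{Remark:} If also $p\ge s^2$, Theorems \ref{thm:upper} and \ref{thm:main} match. For $\Lambda=\infty$, Theorem \ref{thm:main} matches \eqref{eq:cb}, and so determines the tau-based rate over the whole elliptical class of \cite{cb}. Comparison with the bound of \cite{zhao} shows that reducing the ranks to $\hat T$ multiplies the worst-case squared error on $\cG(s,\lambda,\Lambda)$ by at least $c\Lambda_s/\lambda$.
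\medskip

To prove Theorem \ref{thm:main}, we first record the properties of the triangle model. For a triangle $B$, let $\bar u_B=|B|^{-1}\sum_{j\in B}u(x_j)$.

\begin{lemm}\label{lem:tri}
In $\cM(m,\mu)$, the spectrum of $\Sigma$ lies in $[\mu,3m/2]$, and $\theta^T\Sigma\theta=1/2$. Every triangle $B$, including $S$, satisfies
\[
\Sigma\one_B=\mu\one_B,\qquad\E\bar u_B=0,\qquad\E\bar u_B^2\ge\kappa:=\frac1{768\pi}.
\]
Moreover, $\E\Psi^2\ge cL^2$.
\end{lemm}
\begin{proof}
The covariance of $(w_1,w_2,w_3)$ has eigenvalues $0,\frac32,\frac32$, and its kernel consists of the constant vectors. This gives the claims about $\Sigma$. Next, since $u(z_j)$ is the conditional mean of the sign of $z_j$ minus an independent standard normal,
\begin{equation}\label{eq:arcsin}
\E[u(z_j)u(z_k)]=\tfrac2\pi\arcsin(\Gamma_{jk}/2).
\end{equation}
Put $\rho=1-\mu\ge1/2$. In each row of the correlation matrix of a triangle, one third of the entries are at least $\rho$ and the rest equal $-\rho/2$. The Taylor coefficients of $\arcsin$ are nonnegative, so keeping only the cubic term gives
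\[
\E\bar u_B^2\ge\frac2{3\pi}\Big(\arcsin\frac\rho2-2\arcsin\frac\rho4\Big)\ge\frac2{3\pi}\cdot\frac{\rho^3}{64}\ge\kappa .
\]
From $\Psi=L\bar u_S-u(y)$ we get $(\E\Psi^2)^{1/2}\ge\sqrt\kappa L-1$. By \eqref{eq:arcsin} and the Schur product theorem, also $\E\Psi^2\ge v^T\Gamma v/\pi=1/(2\pi)$. The two bounds together give the last claim.
\end{proof}

Next we describe the exact law of $\hat T$. Let $D=\binom d2$, and let $N\in\Z^D$ list the numbers of discordant pairs, so that $\hat\tau_{jk}=1-2N_{jk}/\binom n2$. For $A\subseteq\{1,\dots,d\}$, let $\cut(A)\in\{0,1\}^D$ indicate the pairs $j<k$ with exactly one element in $A$. Almost surely,
\[
N=\sum_{i<i'}\cut(\{j:z_{ij}>z_{i'j}\}).
\]
Hence $N$ lies in the lattice $\Lat$ generated by the cut vectors, known as the cut lattice. It has full rank, because $\cut(\{j\})+\cut(\{k\})-\cut(\{j,k\})$ is twice a coordinate vector. We regard $g$ and $\psi$ as vectors in $\R^D$.

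\begin{theo}[Local limit theorem]\label{thm:llt}
Fix $d\ge2$. Let the $n$ observations have law $\cN(0,\Gamma_n)$, where the correlation matrices $\Gamma_n$ converge to a nonsingular $\Gamma$. Then $V=\frac14\Cov_\Gamma(g)$ is nonsingular and
\[
\sup_{k\in\Lat}\left|n^{3D/2}\,\P(N=k)-\det(\Lat)\,\phi_V\Big(\frac{k-\E N}{n^{3/2}}\Big)\right|\longrightarrow0 ,
\]
where $\phi_V$ is the density of $\cN(0,V)$ and $\det(\Lat)$ is the covolume of $\Lat$.
\end{theo}

We need two bounds on characteristic functions. In these two lemmas and in the proof of Theorem \ref{thm:llt}, $n$ is large and constants may depend on $d$ and $\Gamma$. Let $g_n$ be the function $g$ for $\Gamma_n$, and define under $\Gamma_n$
\[
\chi_n(\omega)=\E e^{-\im\langle\omega,g_n(z)\rangle/2},\qquad\varphi_n(t)=\E e^{\im\langle t,N-\E N\rangle}.
\]

\begin{lemm}\label{lem:cramer}
The matrix $V$ is nonsingular, and $|\chi_n(\omega)|\le\exp(-c\min(1,\|\omega\|_2^2))$ for all $\omega\in\R^D$.
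\end{lemm}
\begin{proof}
By \eqref{eq:deriv}, $\partial_j\partial_kg_{jk}>0$, and no other coordinate of $g$ depends on both $z_j$ and $z_k$. Thus $\langle a,g\rangle$ is continuous and nonconstant for every $a\ne0$. It follows that $V\succ0$, and that the locally uniform limit $\chi$ of $\chi_n$ satisfies $|\chi(\omega)|<1$ for $\omega\ne0$. The $g_n$ are uniformly bounded and their covariances converge to $4V$. A Taylor expansion at zero and compactness therefore give the bound on any bounded set of $\omega$.

It remains to exclude a subsequence along which $\|\omega_n\|_2\to\infty$ and $|\chi_n(\omega_n)|\to1$. We may assume $\omega_n/\|\omega_n\|_2\to a$. Choose $j$ and a compact box $Q$ of positive volume on which $\partial_j\langle a,g\rangle$ does not vanish. On $Q$, the functions $g_n$ and the Gaussian densities converge together with all their derivatives. Integration by parts in $z_j$ shows that $Q$ contributes $O(1/\|\omega_n\|_2)$ to $\chi_n(\omega_n)$. Hence $\limsup|\chi_n(\omega_n)|\le1-\P_\Gamma(z\in Q)<1$.
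\end{proof}

\begin{lemm}\label{lem:high}
Let $j\notin A$ and $e=\cut(A\cup\{j\})-\cut(A)$. If $\langle t,e\rangle$ is at distance at least $n^{-3/4}$ from $2\pi\Z$, then $|\varphi_n(t)|\le\exp(-cn^{1/8})$.
\end{lemm}
\begin{proof}
Let $\alpha\in[-\pi,\pi]$ be congruent to $\langle t,e\rangle$ modulo $2\pi$. Put
\[
M=\max\big(1,\lfloor1/(2|\alpha|)\rfloor\big)\le n^{3/4},\qquad R=\lfloor n^{1/8}\rfloor .
\]
Split $(0,1)$ into equal intervals $I_1,\dots,I_R$, and define $2R$ disjoint boxes of volume $1/R$:
\begin{align*}
P_r&=\{z:\ z_j\in I_r,\ \ z_k\in(1,2)\text{ for }k\in A,\ \ z_k\in(-2,-1)\text{ for }k\notin A\cup\{j\}\},\\
Q_r&=\{z:\ z_j\in I_r,\ \ z_k\in(0,1)\text{ for }k\ne j\}.
\end{align*}
A pair of observations $z\in P_r$, $z'\in Q_{r'}$ contributes $\cut(A)+e\,\I\{z_j>z_j'\}$ to $N$. For $r\ne r'$, this contribution depends only on $r$ and $r'$.

The sampling density is at least some $c_0>0$ on all the boxes. We can therefore generate each observation by first drawing a label. Each box is the label with probability $c_0/R$, in which case the observation is uniform on that box. Otherwise the observation is drawn from the residual law. By Chernoff's bound, every box label occurs at least $M$ times, except with probability $2R\exp(-cn^{7/8})$.

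Condition on such labels, and on all observations other than the first $M$ with each box label. Let $X$ and $Y$ collect the free observations in the $P$-boxes and the $Q$-boxes respectively. They are independent, and modulo $2\pi$,
\[
\langle t,N\rangle=F_1(X)+F_2(Y)+\alpha\,U(X,Y).
\]
Here $U$ counts the free pairs $(z,z')\in\bigcup_rP_r\times Q_r$ with $z_j>z_j'$. Let $X',Y'$ be independent copies of $X,Y$. Two applications of Cauchy--Schwarz remove $F_1$ and $F_2$. They bound the fourth power of the modulus of the conditional characteristic function by
\[
\E e^{\im\alpha[U(X,Y)-U(X',Y)-U(X,Y')+U(X',Y')]}=(\E e^{\im\alpha W})^R ,
\]
where, for independent uniform variables $X_a,X_a',Y_b,Y_b'$ on $(0,1)$,
\[
W=\sum_{a,b\le M}W_{ab},\qquad W_{ab}=\I\{X_a>Y_b\}-\I\{X_a'>Y_b\}-\I\{X_a>Y_b'\}+\I\{X_a'>Y_b'\}.
\]

We have $|W_{ab}|=1$ if the pairs $\{X_a,X_a'\}$ and $\{Y_b,Y_b'\}$ interlace, which has probability $1/3$, and $W_{ab}=0$ otherwise. Exchanging $X_a$ and $X_a'$ changes the sign of row $a$ of the array, and likewise for columns. So $W$ is symmetric, and a product of entries has mean zero unless every row and every column occurs an even number of times. This gives $\E W^2=M^2/3$ and $\E W^4\le9M^4$.

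If $|\alpha|\le1/2$, then $1/4\le|\alpha|M\le1/2$, and
\[
0\le\E\cos(\alpha W)\le1-\tfrac16(\alpha M)^2+\tfrac38(\alpha M)^4\le1-c .
\]
If $|\alpha|>1/2$, then $M=1$ and $\E\cos(\alpha W)=1-(1-\cos\alpha)/3\in[0,1-c]$. In both cases $|\varphi_n(t)|\le(1-c)^{R/4}+2R\exp(-cn^{7/8})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:llt}]
Let $\mathcal V$ be the closed Voronoi cell at the origin of $2\pi\Lat^*$, where $\Lat^*$ is the dual lattice. Fourier inversion gives
\[
\P(N=k)=\frac{\det(\Lat)}{(2\pi)^D}\int_{\mathcal V}e^{-\im\langle t,k-\E N\rangle}\varphi_n(t)\,dt .
\]
Put $\omega=n^{3/2}t$. It suffices to show that $\varphi_n(t)\I\{t\in\mathcal V\}$ converges to $e^{-\omega^TV\omega/2}$ in $L^1(d\omega)$. We use the Hoeffding decomposition
\[
N-\E N=-\frac{n-1}2\sum_ig_n(z_i)+\sum_{i<i'}K_n(z_i,z_{i'}),
\]
in which $K_n$ is bounded and has mean zero in each argument. Let $b=1/(4D+4)\le1/8$.

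\emph{Low frequencies: $\|\omega\|_2\le n^b$.} The second sum has $L^2$ norm $O(n)$, so
\[
|\varphi_n(t)-\chi_n((n-1)t)^n|\le C\|\omega\|_2\,n^{-1/2}.
\]
The integral of the right side over this range is $O(n^{-1/4})$. The term $\chi_n((n-1)t)^n$ converges pointwise to $e^{-\omega^TV\omega/2}$, and by Lemma \ref{lem:cramer} it is dominated by $e^{-c\|\omega\|_2^2}$. It remains to show that $\varphi_n=o(n^{-3D/2})$ uniformly on the rest of $\mathcal V$.

\emph{Intermediate frequencies: $n^{b-3/2}\le\|t\|_2\le n^{-2/3}$.} Put
\[
\ell=\big\lceil n^b\max\big(1,(n\|t\|_2)^{-2}\big)\big\rceil\le n,\qquad\Delta=\sum_{i\le\ell,\ i<i'}\langle t,K_n(z_i,z_{i'})\rangle,\qquad r=20D .
\]
In the expansion of $\E\Delta^r$, a term vanishes unless each of its indices occurs at least twice. A surviving term has at most $r$ distinct indices, and at most $r/2$ of them exceed $\ell$. Since $\|t\|_2^2\,\ell n\le2n^{b-1/3}\le2n^{-1/5}$, we get
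\[
\E\Delta^r\le C(\|t\|_2^2\,\ell n)^{r/2}\le Cn^{-2D}.
\]
So replacing the factor $e^{\im\Delta}$ in $\varphi_n(t)$ by its Taylor polynomial of degree $r-1$ costs $O(n^{-2D})$.

The polynomial expands into $O(n^{2r})$ bounded monomials, each involving at most $2r$ observations. For a given monomial, condition on these observations and on all $z_i$ with $i>\ell$. At least $\ell-2r$ observations remain, and they enter only through the linear part of the decomposition. By Lemma \ref{lem:cramer}, the monomial contributes at most $C|\chi_n((n-1)t)|^{\ell-2r}\le Ce^{-cn^b}$. Thus $\varphi_n(t)=O(n^{-2D})$.

\emph{High frequencies: $t\in\mathcal V$ and $\|t\|_2>n^{-2/3}$.} The vectors $e$ of Lemma \ref{lem:high} generate $\Lat$. Hence the continuous function $\max_e\operatorname{dist}(\langle t,e\rangle,2\pi\Z)$ vanishes on $\mathcal V$ only at the origin, and it coincides with a norm near the origin. It is therefore at least $c\|t\|_2\ge n^{-3/4}$ in this range, and Lemma \ref{lem:high} applies.
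\end{proof}

With Theorem \ref{thm:llt} available, the main result reduces to a Gaussian shift problem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Gamma$ be the model $\cM(m,\mu)$ with $\mu=2\lambda$ and $m=\lfloor\min(\Lambda/2,s/6)\rfloor\ge\Lambda_s/12$. Then $|S|\le s/2$, and the spectrum of $\Sigma$ lies in $[2\lambda,3\Lambda/4]$. Identify $\R^D$ with the symmetric $d\times d$ matrices with zero diagonal. Let $\Omega=\Cov_\Gamma(\psi)$, which is nonsingular by Theorem \ref{thm:llt}.

\emph{Step 1: the limit experiment.} Let $Z$ be uniform on a half-open fundamental parallelepiped of $\Lat$, independent of the data. With $\sigma_{jk}$ and $\tau_{jk}$ computed at $\Gamma$, define
\[
(G_n)_{jk}=\frac\pi2\sigma_{jk}\sqrt n\left(1-\frac{2(N+Z)_{jk}}{\binom n2}-\tau_{jk}\right).
\]
Since $N+Z$ determines $N$, every tau-based estimator is a (possibly randomized) function of $G_n$.

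Suppose the data come from $\Gamma_n$, where $\sqrt n(\Gamma_n-\Gamma)\to H$. By Theorem \ref{thm:llt}, the density of $(N+Z-\E N)/n^{3/2}$ converges pointwise to $\phi_V$, and hence in $L^1$ by Scheff\'e's lemma. The vector $G_n$ is the image of this vector under affine maps that converge to $a\mapsto(H_{jk}-2\pi\sigma_{jk}a_{jk})_{j<k}$. Therefore
\begin{equation}\label{eq:tv}
G_n\longrightarrow\cN(H,\Omega)\quad\text{in total variation.}
\end{equation}

\emph{Step 2: directions that are hard to detect.} Let $J:\R^D\to\R^p$ map $H$ to the first $p$ coordinates of $Hv$. In block notation, $JH=H_{xx}\theta-H_{xy}$, and $J\Omega J^T=\Cov(\zeta)$. For $j\notin S$ we have $\zeta_j=\pi u(x_j)\Psi$, while for $j\in S$ the variable $\zeta_j$ is a function of $(x_S,y)$. Independence of the groups and symmetry within a null triangle $B$ give
\[
J\Omega J^T\one_B=\nu\one_B,\qquad\nu=3\pi^2\,\E\Psi^2\,\E\bar u_B^2\ge c\Lambda_s/\lambda ,
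\]
where the inequality comes from Lemma \ref{lem:tri}.

Let $h$ be a linear combination of the indicators of null triangles, and put $H(h)=-(\mu/\nu)\,\Omega J^Th$. Then $JH(h)=-\mu h=-\Sigma h$, and
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\cN(H(h),\Omega)\,\big\|\,\cN(0,\Omega)\big)=\frac{\mu^2\|h\|_2^2}{2\nu}.
\end{equation}
Define a model $\Gamma_n(h)$ by
\[
\Sigma_n=\Sigma+H(h)_{xx}/\sqrt n,\qquad\theta_n=\theta+h/\sqrt n .
\]
We have $\sqrt n(\Sigma_n\theta_n-\beta)\to H(h)_{xx}\theta+\Sigma h=H(h)_{xy}$, so $\sqrt n(\Gamma_n(h)-\Gamma)\to H(h)$. If $\|h\|_0\le s/2$, this model belongs to $\cG(s,\lambda,\Lambda)$ for all large $n$.

\emph{Step 3: Fano's inequality.} There are $q\ge p/4$ null triangles. Let $k=\lfloor s/6\rfloor$. For $q\ge4k$, there are $M$ vectors in $\{0,1\}^q$ of weight $k$, with pairwise Hamming distances at least $k/2$ and $\log M\ge0.2\,k\log(q/k)$ \cite[Lemma 4.10]{mas}. As $p\ge Cs$, we have $M\ge16$ and $\log M\ge cs\log(p/s)$. Use these vectors as coefficients of the $\one_B$ and rescale, to obtain $h_1,\dots,h_M$ with $\|h_a\|_0\le s/2$ and
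\[
\|h_a\|_2^2=\varrho^2:=\frac{\nu\log M}{2\mu^2},\qquad\|h_a-h_{a'}\|_2^2\ge\frac{\varrho^2}2\quad(a\ne a').
\]
By \eqref{eq:kl} and Fano's inequality, every test among the laws $\cN(H(h_a),\Omega)$ has average error probability at least $1-(\frac14\log M+\log2)/\log M\ge\frac12$. By \eqref{eq:tv}, every test among the models $\Gamma_n(h_a)$ that is based on $G_n$ has average error probability at least $\frac12-o(1)$, uniformly over tests. An estimate within distance less than $\varrho/\sqrt{8n}$ of $\theta_n$ identifies $a$. Since $\varrho^2\ge c\Lambda_s\,s\log(p/s)/\lambda^3$ with $c$ universal, the theorem follows.
\end{proof}

\subsection{Lower Bounds for KDS in High Dimension}
Theorem \ref{thm:main} lets $n$ grow with $p$ fixed. For KDS, the triangle model also gives finite-sample lower bounds in which $p$ may be exponential in $n$. They hold for all $\gamma$ at once, so they cover tuning rules that look at the full data.

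\begin{theo}\label{thm:finite}
There are universal constants $c,C$ with the following property. Let $s$ be a multiple of $3$, and suppose $s/\lambda\ge C$, $p\ge s^C$ and $n\ge C\log p$. In the model $\cM(s/3,\lambda)\in\cG(s,\lambda,\infty)$, both statements below hold with probability at least $1-p^{-c}$.
\begin{enumerate}
\item[(a)] If $n\le cs^2\log p/\lambda^2$, there is a unit vector $h$ with $\|\theta+h\|_1\le\|\theta\|_1$ and $h^T\hat\Sigma h<0$. In particular, the RE condition of \cite{cb} fails.
\item[(b)] For every $\gamma\ge0$, every solution of \eqref{eq:kds} satisfies
\[
\frac{\|\check\theta-\theta\|_1}{2\sqrt s}\ge c\min\left(\frac1{\sqrt\lambda},\ \sqrt{\frac{s^2\log p}{\lambda^3n}}\right).
\]
The same lower bound holds for $\|\check\theta-\theta\|_2$ whenever $\|\check\theta\|_1\le\|\theta\|_1$, and in particular whenever $\theta$ is feasible.
\end{enumerate}
\end{theo}

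The term $1/\sqrt\lambda$ is the order of $\|\theta\|_2$. So below the sample size $s^2\log p/\lambda^2$, KDS improves on the zero estimator in $\ell_1$ error by at most a constant factor. The proof uses the following lemma, in which $a=\one_S/s$, so that $\theta=La$ and $L^2=s/(2\lambda)$.

\begin{lemm}\label{lem:many}
There is a universal $c_1\in(0,1]$ such that, in the setting of Theorem \ref{thm:finite} with $C$ large enough, with probability at least $1-3/p$ there are $s$ null triangles $B$ with $\frac13\one_B^T\hat\Sigma a\ge c_1\eps$.
\end{lemm}
\begin{proof}
On the event of Lemma \ref{lem:lin}, every null triangle satisfies
\[
\tfrac13\one_B^T\hat\Sigma a\ge\frac\pi nW_B-C_1\eps^2,\qquad W_B=\sum_{i=1}^n\bar u_B(z_i)\,\bar u_S(z_i).
\]
By Lemma \ref{lem:tri} and Hoeffding's inequality, $\sum_i\bar u_S(z_i)^2\ge\kappa n/2$ except with probability $e^{-\kappa^2n/2}\le1/p$. Condition on such values of the predictors in $S$. The $W_B$ are then independent. Each is a sum of independent centered terms bounded by $1$, with total variance at least $\kappa^2n/2$.

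Let $t=\eps/\sqrt8\le1$. We use $e^x\ge1+x+x^2/3$ on $[-1,1]$ and $\log(1+x)\ge3x/4$ on $[0,1/3]$ for the first bound below, and Hoeffding's lemma for the second:
\[
\E e^{tW_B}\ge e^{\kappa^2nt^2/8}=p^{\kappa^2/64},\qquad\E e^{2tW_B}\le e^{2nt^2}=p^{1/4}.
\]
By the Paley--Zygmund inequality, $e^{tW_B}\ge\frac12p^{\kappa^2/64}$ with probability at least $\frac14p^{-1/4}$. Since $p$ exceeds a large constant, this event implies $W_B/n\ge\kappa^2\eps/64$. There are at least $p/4$ null triangles, so the expected number of successes is at least $p^{3/4}/16\ge2s$. By Chernoff's bound there are at least $s$ successes, except with probability $1/p$. Take $c_1=\kappa^2/64$. The term $C_1\eps^2$ is absorbed because $n\ge C\log p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\delta=c_1^2/(16C_1)$. By \eqref{eq:hoeff}, all entries of $\hat\Gamma-\Gamma$ indexed by $S$ and the response are at most $\delta\eps$ in absolute value, except with probability $(s+1)^2p^{-2\delta^2/(3\pi^2)}$. Since $p\ge s^C$, this event and those of Lemmas \ref{lem:lin} and \ref{lem:many} hold together with probability at least $1-p^{-c}$. We work on their intersection, and take $C$ so large that $L\ge8C_1/c_1$.

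Let $b$ be the average of $\frac13\one_B$ over the $s$ triangles of Lemma \ref{lem:many}. Then
\[
\|b\|_1=1,\qquad\|b\|_\infty=\|b\|_2^2=\frac1{3s},\qquad\Sigma b=\lambda b,\qquad b^T\Sigma a=0,\qquad b^T\hat\Sigma a\ge c_1\eps .
\]

\emph{(a)} Put $\rho=c_1/C_1\le1$ and $h_0=\rho b-a$. Then
\[
h_0^T\hat\Sigma h_0\le\lambda\|h_0\|_2^2+\delta\eps-2\rho c_1\eps+\rho^2C_1\eps\le\frac{2\lambda}s-\frac{c_1^2}{2C_1}\eps .
\]
This is negative when $n\le cs^2\log p/\lambda^2$. Let $h=h_0/\|h_0\|_2$. Since $1/\|h_0\|_2\le\sqrt s\le L$, we have $\|\theta+h\|_1=L-(1-\rho)/\|h_0\|_2\le L$.

\emph{(b)} Let $h=\check\theta-\theta$ and $\eta=\eta_0\min(1,s\eps/\lambda)$, where $\eta_0=c_1^2/(144C_1)$. We suppose that $\|h\|_1\le\eta L$ and derive a contradiction.

First let $\gamma\le c_1L\eps/4$. We have $b^T\xi\ge c_1L\eps-C_1\eps\ge c_1L\eps/2$. Hence
\[
b^T(\hat\Sigma\check\theta-\hat\beta)=b^T\xi+\lambda b^Th+b^T(\hat\Sigma-\Sigma)h\ge L\eps\Big(\frac{c_1}2-\frac{\eta_0}3-C_1\eta_0\Big)>\gamma ,
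\]
so $\check\theta$ is not feasible.

Now let $\gamma>c_1L\eps/4$. Let $h_S$ and $h_{S^c}$ be the restrictions of $h$, padded with zeros. Put
\[
t=8C_1\eta/c_1\in(\eta,1),\qquad\theta'=(1-t)(\check\theta-h_S)=(1-t)(\theta+h_{S^c}).
\]
We claim that $\theta'$ is feasible. Its residual can be written in two ways:
\[
\hat\Sigma\theta'-\hat\beta=(1-t)\big(\hat\Sigma\check\theta-\hat\beta-\hat\Sigma h_S\big)-t\hat\beta=(1-t)\big(\xi+\hat\Sigma h_{S^c}\big)-t\hat\beta .
\]
For $j\notin S$, we have $|(\hat\Sigma h_S)_j|\le C_1\eps\eta L\le t\gamma/2$ and $|\hat\beta_j|\le C_1\eps\le\gamma/2$. By the first expression, the $j$th residual is at most $\gamma$ in absolute value. For $j\in S$, we have
\[
|\xi_j|\le(L+1)\delta\eps,\qquad|(\hat\Sigma h_{S^c})_j|\le C_1\eps\eta L,\qquad|\hat\beta_j|\le\lambda L/s+\delta\eps .
\]
By the second expression, the $j$th residual is in absolute value at most
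\[
L\eps\,(3\delta+C_1\eta_0+8C_1\eta_0/c_1)\le c_1L\eps/4<\gamma .
\]
This proves the claim. Since $tL>\|h_S\|_1$,
\[
\|\theta'\|_1\le L-tL+\|h_{S^c}\|_1<L-\|h_S\|_1+\|h_{S^c}\|_1\le\|\check\theta\|_1 ,
\]
so $\check\theta$ is not optimal.

Thus $\|h\|_1>\eta L$ for every $\gamma$, which is the stated $\ell_1$ bound. If $\|\check\theta\|_1\le\|\theta\|_1$, then $\|h\|_1\le2\sqrt s\|h\|_2$, and the $\ell_2$ bound follows.
\end{proof}

\section{Numerical Results}\label{sec:num}
The constants in our proofs are far from optimal, so we illustrate the size of the effect with a closed-form calculation. Take $\cM(m,\mu)$ with a leftover predictor, which is independent of all other variables. The plug-in estimator $\hat\Sigma^{-1}\hat\beta$ estimates its coefficient with asymptotic variance $\pi^2\E\Psi^2/(3n)$, against $1/(2n)$ for least squares on the hidden variables. With $A(\rho)=\frac2\pi\arcsin(\rho/2)$, equation \eqref{eq:arcsin} gives
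\[
\E\Psi^2=\frac1{2\mu}\Big[\frac13+(m-1)A(1-\mu)-2mA\Big(\frac{1-\mu}2\Big)\Big]-2LA\Big(\frac1{2L}\Big)+\frac13 .
\]
Table \ref{tab:ratio} lists the ratio of the two variances. Each individual correlation involving this predictor has a variance ratio of only $\pi^2/9\approx1.1$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
&$|S|=3$&$|S|=30$&$|S|=300$\\ \hline
$\mu=0.1$&1.6&4.0&28\\ \hline
$\mu=0.01$&5.0&38&370\\ \hline
\end{tabular}
\caption{The variance ratio $2\pi^2\E\Psi^2/3$, to two significant digits}\label{tab:ratio}
\end{table}

\section{Conclusions}\label{sec:conc}
We have shown that \eqref{eq:rate} is the large-sample rate at which the Kendall's tau matrix determines the coefficients of a Gaussian SLIM. The guarantee of Chen and Banerjee is thus the best possible for the summary that their estimator uses. Improving its order under their assumptions requires statistics beyond the tau matrix, and normal scores suffice in the Gaussian case. Our lower bound for arbitrary tau-based estimators takes $n\to\infty$ first. For $n<p$ we have proved lower bounds only for KDS and its RE condition, and we do not know whether they extend to every function of $\hat T$ in that regime.

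\end{document}
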